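# Sharp comparison of divergence objectives for estimating linear-nonlinear models

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevant stimulus dimension of a linear-nonlinear neuron can be estimated by maximizing a divergence between the spike-triggered and raw stimulus distributions. For Poisson spiking, the Kullback-Leibler divergence is known to give the smallest asymptotic error. We extend this result to an exact comparison of any two smooth $f$-divergences with $f''>0$, for noise that may be non-Poisson and correlated within trials. We assume one relevant dimension, a smooth nonlinearity, bounded stimuli of fixed dimension $D\ge3$ obeying mild regularity conditions, and many independent trials. We compute the worst-case ratio of the two errors over stimulus ensembles, and find exactly when one objective is never worse than the other. For Poisson neurons with unbounded dynamic range, we determine, up to closure, all pairs of error covariances that two Rényi orders can have. For these neurons, the error relative to information maximization, as a function of the order on a compact interval, can approximate any continuous curve that is at least 1 and equals 1 at order 1.

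## 1 Introduction

Many sensory neurons respond to only a small part of the variation in their inputs. In the simplest linear-nonlinear model, the mean response $y$ to a stimulus $\mathbf s\in\mathbb R^D$ is

$$
\mathbb E[y\mid \mathbf s]=r(\mathbf s\cdot \hat e), \tag{1}
$$

where the unit vector $\hat e$ and the nonlinearity $r$ are both unknown. With non-Gaussian stimuli the spike-triggered average is generally biased. One can instead choose the direction that maximizes a divergence between the spike-triggered and raw distributions of projections [1, 2].

Sharpee [3] derived the asymptotic error of this method for Rényi divergences of order $\alpha$, assuming independent spikes. She showed that order 1, information maximization, has the smallest error. In particular it improves on order 2, which is least squares. She left open whether other divergences could do better.

Later work explains this optimality. Information maximization attains a Cramér-Rao bound [4]. It coincides with Poisson maximum likelihood and can be suboptimal for other noise [5]. Asymptotic and efficiency theory for (1) is also well developed in statistics [6, 7, 8, 9], and [10] quantifies the cost of finite smoothing. These results identify a best method when the noise model is right. They do not rank two objectives when neither matches the noise.

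The closest results on that question concern weighted linear regression. Kantorovich-type inequalities compare a wrongly weighted estimator with the optimal one [11, 12, 13]. Building on [14], Bryan, Zhou and Li [15] characterize the weights that improve on ordinary least squares for every design, as judged by the determinant of the covariance. The reconstruction error of [3] is a trace, and we will see that it behaves very differently.

Here we solve the comparison problem for the reconstruction error. Let $\mathcal E_f$ be the asymptotic error of the divergence generated by $f$. For independent responses with variance $\Sigma(x)$, put $u_i(x)=1/[\Sigma(x)f_i''(r(x))]$. Under the conditions of Section 2, for every $D\ge3$,

$$
\sup_{\text{stimulus ensembles}}\frac{\mathcal E_{f_1}}{\mathcal E_{f_2}}
=1+\inf_{\lambda,\mu}\ \max_x\ \frac{[\lambda u_1(x)+\mu u_2(x)-1]^2}{2\lambda u_1(x)-1}, \tag{2}
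$$

where $\mu$ is real and $\lambda$ must make the denominator positive for all $x$. The theorem of [3] is the case $u_1\equiv1$, where $\lambda=1$ and $\mu=0$ make the right side equal to 1. Restricting to $\mu=0$ gives the Kantorovich bound.

Theorem 2 proves (2) together with its extension to correlated noise, and identifies all pairs for which the supremum is 1. It follows from Theorem 1, which characterizes the linear inequalities among the errors of $n$ objectives when $D\ge n+1$. Theorems 3 and 4 then describe the Rényi family for Poisson neurons with unbounded dynamic range.

## 2 Convex Divergences as Objective Functions

We observe $N$ independent, identically distributed trials. Each consists of $L\ge1$ frames $\mathbf s_1,\dots,\mathbf s_L$ and responses $\mathbf y=(y_1,\dots,y_L)$. Write $x_t=\mathbf s_t\cdot\hat e$ and $\mathbf x=(x_1,\dots,x_L)$. Let $z_t\in\mathbb R^d$, with $d=D-1\ge1$, be the component of $\mathbf s_t$ orthogonal to $\hat e$.

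**The neuron.** The projections $x_t$ lie in a nondegenerate compact interval $\mathcal X$, and

$$
\mathbb E[y_t\mid \mathbf s_1,\dots,\mathbf s_L]=r(x_t),\qquad
\operatorname{Cov}[\mathbf y\mid \mathbf s_1,\dots,\mathbf s_L]=\Sigma(\mathbf x).
$$

We assume that $r$ is positive and $C^3$, that $r'\ne0$ on a dense subset of $\mathcal X$, and that $\Sigma$ is continuous and positive definite on $\mathcal X^L$. With $\mathbf r=(r(x_t))_t$, three examples are:

- independent Poisson counts, $\Sigma=\operatorname{diag}(\mathbf r)$;
- independent binary spikes, $\Sigma=\operatorname{diag}\big(r(x_t)[1-r(x_t)]\big)$;
- Poisson counts with a shared random gain [16], $\Sigma=\operatorname{diag}(\mathbf r)+\sigma_G^2\mathbf r\mathbf r^T$.

**The stimuli.** By an *ensemble* we mean a distribution of bounded stimuli with three properties:

1. Each $\mathbf s_t$ has a density.
2. The vector $\mathbf x$ has a density with support $\mathcal X^L$.
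3. The conditional mean $m(x)=\mathbb E[z_t\mid x_t=x]$, with $t$ drawn uniformly from $1,\dots,L$, is $C^3$ on $\mathcal X$.

**The objective.** Let $J\subset(0,\infty)$ be a compact interval containing $r(\mathcal X)$ in its interior. An *objective* is a function $f\in C^3(J)$ with $f''>0$. With $\bar r$ the mean response, it defines

$$
F_f[\mathbf v]=\int dx\,P_{\mathbf v}(x)\,f\!\left(\bar r\,\frac{P_{\mathbf v}(x\mid\text{spike})}{P_{\mathbf v}(x)}\right),
$$

where $P_{\mathbf v}$ is the distribution of $\mathbf s\cdot\mathbf v$. The Rényi objective of order $\alpha$ has $f''(r)=r^{\alpha-2}$, and we use this definition for all real $\alpha$. Two objectives are *equivalent* if their second derivatives are proportional on $r(\mathcal X)$.

By Bayes' rule, the argument of $f$ is the mean response given $\mathbf s\cdot\mathbf v$. A convex function is the supremum of its tangent lines, so

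$$
F_f[\mathbf v]=\sup_{\rho:\mathbb R\to J}\ \mathbb E\ \frac1L\sum_{t}\Big\{f(\rho_t)+f'(\rho_t)(y_t-\rho_t)\Big\},\qquad \rho_t=\rho(\mathbf s_t\cdot\mathbf v). \tag{3}
$$

The estimator $(\hat{\mathbf v},\hat\rho)$ maximizes the sample version of the expectation in (3) over unit vectors and $\rho\in\mathcal R$. Here $\mathcal R$ consists of the functions $\rho:\mathbb R\to J$ for which $|\rho'|$, $|\rho''|$ and the Lipschitz constant of $\rho''$ are at most $M$. We extend $r$ to a function $\mathbb R\to J$ whose first three derivatives are bounded by some $M_0$, and assume $M>M_0$. The sign is fixed by $\hat{\mathbf v}\cdot\hat e\ge0$. Step functions in place of $\mathcal R$ would give the histogram method of [3].

**The error.** Define

$$
\Omega_f(\mathbf x)=\operatorname{diag}\big(1/f''(r(x_t))\big),\qquad U_f=\Sigma^{-1/2}\Omega_f\Sigma^{-1/2}.
$$

Thus $\Omega_f$ is the noise covariance for which (3) would be a quasi-likelihood. Let $X$ be the $L\times d$ matrix with rows $r'(x_t)[z_t-m(x_t)]^T$, and let $Z=\Sigma^{-1/2}X$. Set

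$$
H_f=\mathbb E[Z^TU_f^{-1}Z],\quad B_f=\mathbb E[Z^TU_f^{-2}Z],\quad
V_f=H_f^{-1}B_fH_f^{-1},\quad \mathcal E_f=\operatorname{Tr}V_f. \tag{4}
$$

These matrices are positive definite. Indeed, for $w\ne0$ the event $w\cdot z_1=w\cdot m(x_1)$ has probability zero, whereas $r'(x_1)\ne0$ has positive probability.

Proposition 1 below shows that $V_f/N$ is the asymptotic covariance of the estimate. Hence $\mathcal E_f$ is the mean of the limit law of $2N(1-\hat{\mathbf v}\cdot\hat e)$. For $L=1$, Poisson noise and a Rényi objective, (4) is the error formula of [3] with $N_{\rm spike}=N\bar r$.

We say that $f_1$ *dominates* $f_2$ if $\mathcal E_{f_1}\le\mathcal E_{f_2}$ for every ensemble. We write $A\preceq B$ when $B-A$ is positive semidefinite.

## 3 Illustration for a Model Cell

Since order 1 is best, one might expect order $3/2$ to be at least as good as order 2. A small example shows that it need not be.

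Take a Poisson cell with $L=1$ and $D=3$. Concentrate the informative stimuli at three projections where the rates are $r_0$, $4r_0$ and $9r_0$. Replace the expectations in (4) by sums over the corresponding rows of

$$
X=\begin{pmatrix}5&11\tau\\-8&2\tau\\3&-13\tau\end{pmatrix}.
$$

Lemma 1 below shows that ensembles approximate this configuration arbitrarily well.

By (4), $(V_f)_{11}=r_0(w_1^2+4w_2^2+9w_3^2)$, where $w$ is the unique vector such that $X^Tw=(1,0)^T$ and $\Omega_fw$ lies in the column space of $X$. That space consists of the vectors whose entries sum to zero. We obtain:

| order | diagonal of $\Omega_f$, up to scale | $294\,w$ | $294^2\,(V_f)_{11}/r_0$ |
|---|---|---|---|
| $1$ | $(1,4,9)$ | $(15,-24,9)$ | $3258$ |
| $3/2$ | $(1,2,3)$ | $(16,-23,10)$ | $3272$ |
| $2$ | $(1,1,1)$ | $(15,-24,9)$ | $3258$ |

Since $(V_f)_{22}=O(\tau^{-2})$, order $3/2$ has a larger error than least squares for large $\tau$. The gap is small here, but Section 5 shows that it can be arbitrarily large.

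The working variances $(1,2,3)$ satisfy the determinant criterion of [15] for true variances $(1,4,9)$. The example therefore shows that this criterion does not extend to the trace, contrary to Corollary 2 in the October 2024 version of [15].

## 4 Comparison of Performance for Large Spike Numbers

### 4.1 Asymptotic errors

Limit laws of the following form are standard [6, 8]. We include a proof for the estimator and noise model used here. The device of shifting the argument of the fitted function is borrowed from [17].

**Proposition 1.** *Under the assumptions of Section 2, the component of $\sqrt N\,\hat{\mathbf v}$ orthogonal to $\hat e$ converges in law to $\mathcal N(0,V_f)$.*

*Proof.* Write $P_N$ and $P$ for sample and population averages.

*Consistency.* The class $\mathcal R$ is compact under $C^2$ convergence on bounded intervals. The criterion is continuous with an integrable envelope, so it obeys a uniform law of large numbers. Its population value at $(\hat e,r)$ exceeds that at $(\mathbf v,\rho)$ by at least

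$$
\frac{\min f''}{2L}\sum_t\mathbb E[r(x_t)-\rho(\mathbf s_t\cdot\mathbf v)]^2.
$$

If this vanishes, then $r(\mathbf s\cdot\hat e)=\rho(\mathbf s\cdot\mathbf v)$ on a set of positive Lebesgue measure where $r'\ne0$. The gradients of the two sides agree almost everywhere on that set, so $\mathbf v=\pm\hat e$. It follows that $\hat{\mathbf v}\to\hat e$, and that every limit point of $\hat\rho$ equals $r$ on $\mathcal X$.

*An approximate score equation.* For $\delta\perp\hat e$, put $\mathbf v_\delta=(\hat e+\delta)/\sqrt{1+|\delta|^2}$ and $x_{t\delta}=\mathbf s_t\cdot\mathbf v_\delta$. Write $\hat{\mathbf v}=\mathbf v_{\hat\delta}$. Extend $m$ to a compactly supported $C^3$ function. With $\rho$, $r$ and $m$ evaluated at $x_{t\delta}$, define

$$
\psi_{\delta,\rho}=\sum_t f''(\rho)(y_t-\rho)\,\rho'\,(\nabla_\delta x_{t\delta}-m),\qquad
\omega_{\delta,\rho}=\sum_t f''(\rho)(y_t-\rho)(r-\rho).
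$$

Let $\hat\psi$ and $\hat\omega$ be their values at $(\hat\delta,\hat\rho)$. For a unit vector $u\perp\hat e$ and small $\tau\ge0$, consider the path

$$
\delta_\tau=\hat\delta+\tau u,\qquad
\rho_\tau(x)=(1-K\tau)\,\hat\rho\big(x-\tau u\cdot m(x)\big)+K\tau\, r(x).
$$

The composed function obeys the three bounds defining $\mathcal R$ with $M+C\tau$ in place of $M$, where $C$ does not depend on $u$ or $\hat\rho$. With $K=C/(M-M_0)$ we therefore have $\rho_\tau\in\mathcal R$. The right derivative of the sample criterion at $\tau=0$ is nonpositive, which gives $u\cdot P_N\hat\psi+KP_N\hat\omega\le0$. Since $u$ is arbitrary,

$$
|P_N\hat\psi|\le-KP_N\hat\omega. \tag{5}
$$

*Sample fluctuations.* For $|\delta|\le1$, both $\psi$ and $\omega$ are Lipschitz in $(\delta,\rho,\rho')$ for the uniform norm on a bounded interval, with constant $C(1+|\mathbf y|)$. Their $L^2$ bracketing entropy is therefore $O(\epsilon^{-1/2})$. Its square root is integrable at zero, so both classes are Donsker [18, Theorems 2.7.1, 2.7.11 and 2.5.6]. Consistency gives $\hat\psi\to\psi_{0,r}$ and $\hat\omega\to0$ in $L^2(P)$. Hence

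$$
(P_N-P)\hat\psi=P_N\psi_{0,r}+o_P(N^{-1/2}),\qquad (P_N-P)\hat\omega=o_P(N^{-1/2}). \tag{6}
$$

*Population terms.* In $P\omega$ we may replace $y_t$ by $r(x_t)$. The inequality $ab\ge-(a-b)^2/4$ then gives

$$
P\omega_{\delta,\rho}\ge-C\sum_t\mathbb E[r(x_t)-r(x_{t\delta})]^2\ge-C'|\delta|^2.
$$

At $\delta=0$ we have $\nabla_\delta x_{t\delta}=z_t$, so the definition of $m$ gives $P\psi_{0,\rho}=0$ for every $\rho$. The derivative of $P\psi_{\delta,\rho}$ in $\delta$ is jointly continuous in $(\delta,\rho)$. When $\delta=0$ and $\rho=r$ on $\mathcal X$, it equals

$$
-\mathbb E\sum_t f''(r)\,r'^2\,(z_t-m)z_t^T=-H_f.
$$

Thus $P\hat\psi=-(H_f+o_P(1))\hat\delta$. Combining these facts with (5) and (6),

$$
(H_f+o_P(1))\hat\delta=P_N\psi_{0,r}+o_P(N^{-1/2}).
$$

Finally, $\psi_{0,r}=Z^TU_f^{-1}\Sigma^{-1/2}(\mathbf y-\mathbf r)$ has mean zero and covariance $B_f$. The central limit theorem completes the proof. ∎

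### 4.2 From finite designs to stimulus ensembles

A *design* is a finite list of points $\mathbf x_k\in\mathcal X^L$ and $L\times d$ matrices $Z_k$ such that $\sum_kZ_k^TZ_k$ is positive definite. It defines the quantities (4), with sums in place of expectations.

**Lemma 1.** *Fix a design and a density for $\mathbf x$ with support $\mathcal X^L$. There is a sequence of ensembles with that density along which every $V_f$ converges to its value for the design. Convergence is uniform over Rényi orders in a compact set.*

*Proof.* The set where all $r'(x_t)\ne0$ is open and dense in $\mathcal X^L$. Choose continuous functions $\phi_k$, compactly supported in this set and within distance $\eta$ of $\mathbf x_k$, with $\mathbb E\phi_k(\mathbf x)^2=1$. Let the $z_t^T$ be the rows of

$$
\operatorname{diag}(r'(x_t))^{-1}\,\Sigma(\mathbf x)^{1/2}\sum_k\epsilon_k\phi_k(\mathbf x)Z_k+\eta\,\Xi,
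$$

where the first term is zero outside the supports. The $\epsilon_k$ are fair random signs and $\Xi$ is uniform on $[-1,1]^{L\times d}$, all independent of each other and of $\mathbf x$.

This is an ensemble with $m=0$, and $Z=\sum_k\epsilon_k\phi_kZ_k+O(\eta)$. As $\eta\to0$,

$$
\mathbb E[Z^TG(\mathbf x)Z]\to\sum_kZ_k^TG(\mathbf x_k)Z_k,
$$

uniformly over any bounded equicontinuous family of matrix functions $G$. Apply this to $U_f^{-1}$ and $U_f^{-2}$. ∎

We will use two operations on designs.

- **Padding.** A design with fewer than $d$ columns can be completed by adding new columns, each supported on its own new list entry. Every $V_f$ becomes block diagonal and keeps its original block.
- **Change of coordinates.** Replacing $Z$ by $ZA^{-1}$ replaces every $V_f$ by $AV_fA^T$. Taking $A^TA=ww^T+\eta I$ gives

$$
\mathcal E_f=w^TV_fw+\eta\operatorname{Tr}V_f\ \longrightarrow\ w^TV_fw\qquad(\eta\to0). \tag{7}
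$$

### 4.3 All linear inequalities between errors

Subscript $i$ now refers to the objective $f_i$. The next proof uses a separation argument of the kind familiar from the S-procedure [19].

**Theorem 1.** *Fix a neuron, objectives $f_1,\dots,f_n$ and real numbers $c_1,\dots,c_n$. If $D\ge n+1$, the following are equivalent.*

*(i) $\sum_ic_i\mathcal E_i\ge0$ for every ensemble.*

*(ii) $\sum_ic_iV_i\succeq0$ for every ensemble.*

*(iii) For every $\epsilon>0$ there are real constants $\lambda_{ij}$ such that, for all $\mathbf x\in\mathcal X^L$ and $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^L$,*

$$
\sum_i(c_i+\epsilon)|\mathbf a_i|^2+\sum_{i\ne j}\lambda_{ij}\,\mathbf a_i^TU_i(\mathbf x)(\mathbf a_i-\mathbf a_j)\ge0. \tag{8}
$$

*The implications (iii) ⇒ (ii) ⇒ (i) hold for every $D\ge2$.*

*Proof.* Assume (iii). For $w\in\mathbb R^d$ put $\mathbf a_i=U_i^{-1}ZH_i^{-1}w$. Then

$$
\mathbb E|\mathbf a_i|^2=w^TV_iw,\qquad \mathbb E[Z^T\mathbf a_j]=w,\qquad
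\mathbb E[\mathbf a_i^TU_i\mathbf a_j]=w^TH_i^{-1}w.
$$

The last expression does not depend on $j$, so the second sum in (8) has mean zero. Averaging (8) and letting $\epsilon\to0$ gives (ii). Taking the trace gives (i).

Now suppose that (iii) fails for some $\epsilon$. Put

$$
q_0=\sum_i(c_i+\epsilon)|\mathbf a_i|^2,\qquad q_{ij}=\mathbf a_i^TU_i(\mathbf x)(\mathbf a_i-\mathbf a_j).
$$

Let $\mathcal K$ be the convex hull of the vectors $(q_0,(q_{ij}))$ with $\mathbf x\in\mathcal X^L$ and $\sum_i|\mathbf a_i|^2=1$. It is a compact subset of a finite-dimensional space.

We claim that $\mathcal K$ meets the ray $\{(t,0):t\le0\}$. Otherwise strict separation gives a functional $\theta q_0+\sum\lambda_{ij}q_{ij}$ that is positive on $\mathcal K$ and has $\theta\ge0$. By compactness it remains positive if $\theta$ is increased slightly. Dividing by $\theta$ then gives (8), a contradiction.

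Some finite convex combination therefore lies on the ray. Let its points be $\mathbf x_k$. Multiply its vectors by the square roots of their weights and stack them into long vectors $\mathbf a_i$. Let $U_i$ now be block diagonal with blocks $U_i(\mathbf x_k)$. Then

$$
\sum_ic_i|\mathbf a_i|^2\le-\epsilon,\qquad (U_i\mathbf a_i)^T(\mathbf a_i-\mathbf a_j)=0\quad\text{for all }i,j. \tag{9}
$$

Choose a matrix $Z$ whose columns form a basis of the span of $U_1\mathbf a_1,\dots,U_n\mathbf a_n$. Its blocks form a design with at most $n\le d$ columns. By (9), each $U_i\mathbf a_i$ is orthogonal to every difference $\mathbf a_j-\mathbf a_l$. Hence $w=Z^T\mathbf a_j$ does not depend on $j$.

Write $U_i\mathbf a_i=Z\theta_i$. Then $H_i\theta_i=Z^T\mathbf a_i=w$, so

$$
w^TV_iw=\theta_i^TB_i\theta_i=|\mathbf a_i|^2.
$$

Thus $\sum_ic_iw^TV_iw<0$. Padding, (7) and Lemma 1 give an ensemble that violates (i). ∎

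### 4.4 The exact constant for two objectives

Define

$$
\kappa(f_1,f_2)=\inf\Big\{k>0:\ \exists\,\lambda,\mu\in\mathbb R\ \text{ with }\ (\lambda U_1+\mu U_2-I)^2\preceq k\,(2\lambda U_1-I)\ \text{ on }\mathcal X^L\Big\}. \tag{10}
$$

This is finite: take $\mu=0$, then $\lambda$ large, then $k$ large.

**Theorem 2.** *For any neuron and any two objectives as in Section 2, every ensemble satisfies*

$$
V_1\preceq[1+\kappa(f_1,f_2)]\,V_2.
$$

*If $D\ge3$, the supremum of $\mathcal E_1/\mathcal E_2$ over ensembles equals $1+\kappa(f_1,f_2)$. In that case $f_1$ dominates $f_2$ if and only if they are equivalent, or there are real constants $\lambda,\mu$ with*

$$
\Sigma=\lambda\Omega_1+\mu\Omega_2\quad\text{and}\quad\lambda\Omega_1\succeq\tfrac12\Sigma\qquad\text{on }\mathcal X^L. \tag{11}
$$

*Proof.* Consider the form (8) with $n=2$ and coefficients $-1$ and $1+k$ in its first sum. Put $\lambda_{12}=2\lambda$, $\lambda_{21}=-2\mu$, $\mathbf a_2=\mathbf b$ and $\mathbf a_1=\mathbf b+\Delta$. The form becomes

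$$
k|\mathbf b|^2+2\,\mathbf b^T(\lambda U_1+\mu U_2-I)\Delta+\Delta^T(2\lambda U_1-I)\Delta. \tag{12}
$$

For $k<0$ it takes negative values. For $k>0$, minimizing over $\mathbf b$ shows that it is nonnegative exactly when the inequality in (10) holds. Theorem 1 now gives the upper bound.

Let $D\ge3$ and $K=\sup\mathcal E_1/\mathcal E_2$. Statement (i) of Theorem 1 holds with coefficients $(-1,K)$. Dividing (8) by $1-\epsilon$ gives a nonnegative form (12) with

$$
1+k=\frac{K+\epsilon}{1-\epsilon},\qquad 0<\epsilon<1.
$$

This forces $k\ge0$ for every such $\epsilon$, so $K\ge1$ and in fact $k>0$. Hence $\kappa\le k$, and letting $\epsilon\to0$ gives $K\ge1+\kappa$.

It remains to decide when $\kappa=0$. Condition (11) says that $\lambda U_1+\mu U_2=I$ and $2\lambda U_1\succeq I$, which makes every $k>0$ feasible. If $U_1=cU_2$, taking $\mu=-c\lambda$ and $\lambda\to\infty$ also gives $\kappa=0$.

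Conversely, take feasible triples $(k_l,\lambda_l,\mu_l)$ with $k_l\to0$. Then $2\lambda_lU_1\succeq I$, so $\lambda_l>0$, and

$$
\max_{\mathbf x}\|\lambda_lU_1+\mu_lU_2-I\|\le C\sqrt{k_l\lambda_l}.
$$

If $\lambda_l\to\infty$ along a subsequence, dividing by $\lambda_l$ shows that $U_1$ is a constant multiple of $U_2$. Otherwise $\lambda_l$ and $\mu_l$ are bounded, and a limit point satisfies (11). ∎

For $L=1$, (10) gives (2). The restriction to strictly positive denominators is harmless: (12) is affine in $(k,\lambda,\mu)$, so any feasible triple can be mixed, with arbitrarily small weight, with one having $2\lambda u_1>1$.

By Lemma 1, the supremum is unchanged if the distribution along the relevant dimension is prescribed. The worst case is produced entirely by the irrelevant dimensions.

**Corollary.** *Let $D\ge3$, and identify equivalent objectives. Let $r_{\min}$ and $r_{\max}$ be the extreme rates on $\mathcal X$.*

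*(a) For independent Poisson counts, information dominates every objective, and no other objective dominates information.*

*(b) For independent Poisson counts, the other objectives that dominate least squares are exactly*

$$
f(r)=(r-\mu)\ln(r-\mu),\qquad\mu\le r_{\min}/2.
$$

*Rényi order $\alpha$ dominates a different order $\beta$ if and only if $\alpha=1$.*

*(c) For independent binary spikes, the other objectives that dominate information are exactly*

$$
f(r)=r\ln r+(c-r)\ln(c-r),\qquad c\ge(1+r_{\max})/2.
$$

*(d) If $\Sigma(\mathbf x)$ is non-diagonal for some $\mathbf x$, no objective dominates a different one.*

*Proof.* Apply (11), in which $\lambda>0$.

For (a), if $f_1$ is information, take $\lambda=1$ and $\mu=0$. If $f_2$ is information, (11) forces $1/f_1''\propto r$.

For (b), the condition is $\lambda/f_1''=r-\mu\ge r/2$. For two Rényi orders it requires $r=\lambda r^{2-\alpha}+\mu r^{2-\beta}$ on an interval, and distinct powers are linearly independent.

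For (c), put $c=1-\mu$. The condition is $\lambda/f_1''=r(c-r)\ge r(1-r)/2$.

For (d), both $\Omega_1$ and $\Omega_2$ are diagonal. ∎

Part (a) recovers the known optimality result, and $c=1$ in part (c) is the Bernoulli likelihood [5, 7]. For a general noise covariance, (11) lists all objectives that dominate information, which answers the question of [3] in this setting. Part (d) shows that any shared gain fluctuation across two or more frames allows least squares to beat information on some ensemble.

## 5 Comparison Across Rényi Orders

In this section $L=1$ and the noise is Poisson. Put $a=\alpha-1$ and $b=\beta-1$. Since $U_\alpha^{-1}=r^a$,

$$
V_\alpha=\Phi(a)^{-1}\Phi(2a)\Phi(a)^{-1},\qquad\Phi(t)=\mathbb E[r(x)^tZ^TZ]. \tag{13}
$$

### 5.1 Size of the reversal

**Proposition 2.** *Let $D\ge3$, and fix $\alpha$ strictly between $1$ and $\beta$. Put $\gamma=b/a>1$ and $Q=(r_{\max}/r_{\min})^{|a|}$. As $Q\to\infty$,*

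$$
\sup\frac{\mathcal E_\alpha}{\mathcal E_\beta}\sim\frac{e_\gamma^2}{4}\,Q,\qquad
e_\gamma=\min_{\nu}\max_{0\le w\le1}|w-\nu w^{2\gamma-1}|>0.
$$

*In particular, $\sup\mathcal E_{3/2}/\mathcal E_2\sim\frac1{36}\sqrt{r_{\max}/r_{\min}}$.*

*Proof.* In (2) we have $u_2=u_1^\gamma$, and $p=2\lambda u_1$ ranges over $[p_0,Qp_0]$ with $p_0>1$. Substitute $p=Qp_0w^2$ and rescale $\mu$ to obtain

$$
2\sqrt{\kappa/Q}=\inf_{p_0>1,\ \nu}\ \max_{Q^{-1/2}\le w\le1}\sqrt{\frac p{p-1}}\ \left|\sqrt{p_0}\,(w-\nu w^{2\gamma-1})-\frac2{\sqrt{pQ}}\right|.
$$

The right side is at least

$$
\min_\nu\max_{Q^{-1/2}\le w\le1}|w-\nu w^{2\gamma-1}|-2Q^{-1/2}.
$$

A minimizer here satisfies $|1-\nu|\le1$, so this lower bound tends to $e_\gamma$.

For the upper bound, fix $p_0>1$ and the $\nu$ that attains $e_\gamma$. On $w\le Q^{-1/4}$ the expression tends uniformly to zero. On the remaining range $p/(p-1)\to1$ uniformly. The upper limit is thus at most $\sqrt{p_0}\,e_\gamma$, and we let $p_0\to1$.

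For $\gamma=2$, the Chebyshev bound $|3w-4w^3|\le1$ gives $e_2\le1/3$. Every $g(w)=w-\nu w^3$ satisfies $8g(1/2)-g(1)=3$, which gives $e_2\ge1/3$. ∎

### 5.2 All pairs of error covariances

From now on the neuron has *unbounded dynamic range*. This means that $r$ is positive and $C^3$ on $\mathbb R$, that $r'\ne0$ on a dense set, and that $\ln r$ is unbounded. Ensembles may use any compact interval $\mathcal X$. An example is the error-function nonlinearity of the model cell in [3], whose rate tends to zero far below threshold.

A design now amounts to a list of *levels* $h_k=\ln r(x_k)$ and positive semidefinite *masses* $G_k$, with $\Phi(t)=\sum_ke^{th_k}G_k$. A common shift of all levels does not change (13). Since the range of $\ln r$ is an unbounded interval, we may use arbitrary real levels.

**Theorem 3.** *For a Poisson neuron with unbounded dynamic range, let $D\ge2$, $\beta\ne1$ and $\alpha\ne\beta$. Within the pairs $(V,W)$ of positive definite $d\times d$ matrices, the closure of the set of attainable pairs $(V_\alpha,V_\beta)$ is:*

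*(i) $\{V\preceq W\}$, if $\alpha=1$;*

*(ii) $\{\det V\le\det W\}$, if $\alpha$ lies strictly between $1$ and $\beta$;*

*(iii) the set of all pairs, if $1$ lies strictly between $\alpha$ and $\beta$.*

The inequality in (i) is the matrix form of [3]. The inequality in (ii) is, for finite designs, a case of the determinant result of [15]. The new assertion is that there are no further constraints.

*Proof.* Necessity in (i) follows from Theorem 2. For (ii), take independent copies $(x^{(j)},Z^{(j)})$, $j\le d$, and let $\mathbf Z$ have rows $Z^{(j)}$. The integral Cauchy-Binet formula gives

$$
\det\Phi(t)=\frac1{d!}\,\mathbb E\Big[(\det\mathbf Z)^2\prod_jr(x^{(j)})^t\Big].
$$

By Hölder's inequality, $\Psi=\ln\det\Phi$ is convex. Hence

$$
\frac{d}{da}\ln\det V_{1+a}=2\Psi'(2a)-2\Psi'(a)
$$

is nonnegative for $a>0$ and nonpositive for $a<0$. This proves necessity.

For sufficiency, Lemma 1 lets us work with designs. Reversing the sign of all levels if needed, assume $b>0$.

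*Cases (i) and (iii).* Put a positive definite mass $G_0$ at level $0$, mass $e^{-2b\ell}G_+$ at level $\ell$, and mass $e^{2a\ell}G_-$ at level $-\ell$. Take $G_-=0$ if $a=0$. As $\ell\to\infty$,

$$
V_\alpha\to G_0^{-1}+G_0^{-1}G_-G_0^{-1},\qquad V_\beta\to G_0^{-1}+G_0^{-1}G_+G_0^{-1}.
$$

In case (i), take $G_0^{-1}=V$. In case (iii), take $G_0^{-1}$ below both $V$ and $W$. We can then solve for $G_\pm\succeq0$.

*Case (ii).* Here $0<a<b$. A change of coordinates reduces the problem to $W=I$ and $\det V\le1$.

Let $\Lambda\succ0$ and $G\succeq0$. Choose an orthonormal eigenbasis $w_j$ of $\Lambda$, and write its eigenvalues as $e^{ah_j}$. Put mass $w_jw_j^T$ at level $h_j$, and mass $e^{a\ell}G$ at level $-\ell$. Then $\Phi(t)=\Lambda^{t/a}+e^{(a-t)\ell}G$. As $\ell\to\infty$,

$$
V_\beta\to I,\qquad V_\alpha\to TT^T,\qquad T=(\Lambda+G)^{-1}\Lambda.
$$

Every real matrix $T=S\Theta S^{-1}$, with $\Theta$ diagonal and its diagonal entries in $(0,1)$, arises in this way. Indeed, take

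$$
\Lambda=S^{-T}\Theta S^{-1},\qquad G=S^{-T}(I-\Theta)S^{-1}.
$$

Let $\theta=(\det V)^{1/(2d)}\le1$. In a suitable orthonormal basis, $V=T_0T_0^T$ with $T_0$ lower triangular and all diagonal entries equal to $\theta$. This is the geometric mean decomposition [20]. To obtain it, choose a first basis vector $w$ with $w^TVw=\theta^2$, which is possible because $\theta^2$ lies between the extreme eigenvalues. The Schur complement has determinant $\theta^{2(d-1)}$, so induction applies.

Perturb the diagonal of $T_0$ to distinct numbers in $(0,1)$. The resulting $T$ has the required form, and $TT^T$ is arbitrarily close to $V$. ∎

Part (ii) singles out the volume of the error ellipsoid. A continuous function of the covariance that always ranks an intermediate order at least as well as a more distant one must be a nondecreasing function of the determinant.

### 5.3 All error curves

Suppose that $\operatorname{Cov}(z\mid x)$ is a scalar function times a fixed matrix, as for elliptically symmetric stimuli. Then all $V_\alpha$ are proportional, and the determinant inequality shows that $\mathcal E_\alpha$ is monotone on each side of $\alpha=1$. Without this symmetry, the curve can take essentially any shape, already in three dimensions.

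**Theorem 4.** *Take a Poisson neuron with unbounded dynamic range, and $D\ge3$. Let $\mathcal A$ be a compact interval containing $1$, and let $\varphi:\mathcal A\to[1,\infty)$ be continuous with $\varphi(1)=1$. For every $\eta>0$ there is an ensemble with*

$$
\max_{\alpha\in\mathcal A}\left|\frac{\mathcal E_\alpha}{\mathcal E_1}-\varphi(\alpha)\right|<\eta.
$$

*If $r$ is a positive multiple of a Gaussian distribution function, the stimuli can also be chosen to have identity covariance.*

*Proof.* Fix $\eta'>0$. By the Stone-Weierstrass theorem applied to $\sqrt{\varphi-1}$, there is a nonempty finite sum $p(t)=\sum_k\nu_ke^{th_k}$, with real coefficients, such that

$$
|1+p(a)^2-\varphi(1+a)|<\eta'\qquad(1+a\in\mathcal A).
$$

For $0<\epsilon<1$ and $\ell>0$, form a two-column design with these rows:

- $(1,0)$ at level $0$;
- $(\epsilon\nu_k,1/\epsilon)$ at each level $h_k$;
- $(0,1)$ at each of the levels $\pm\ell$.

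Then

$$
\Phi(t)=\begin{pmatrix}1+O(\epsilon^2)&p(t)\\p(t)&q(t)\end{pmatrix},\qquad
q(t)=2\cosh(t\ell)+\epsilon^{-2}\sum_ke^{th_k}.
$$

All error terms here and below are uniform in $\ell$ and in $t$ on compact sets. Since $1/q=O(\epsilon^2)$, the first column of $\Phi(a)^{-1}$ is $[1+O(\epsilon^2)]\,(1,-p(a)/q(a))^T$.

Put $\chi(a)=q(2a)/q(a)^2$. The function $q$ is a sum of exponentials with coefficients at least 1, so $0<\chi\le1$. Substitution in (13) gives

$$
(V_\alpha)_{11}=1+p(a)^2\chi(a)+O(\epsilon^2),
$$

and therefore

$$
|(V_\alpha)_{11}-\varphi(\alpha)|\le\eta'+[\varphi(\alpha)-1][1-\chi(a)]+O(\epsilon^2). \tag{14}
$$

Fix a small $\epsilon$ and let $\ell\to\infty$. Then $\chi\to1$ uniformly on compact sets that exclude $a=0$. Near $a=0$ the factor $\varphi-1$ is small. The middle term of (14) thus tends uniformly to zero.

So $(V_\alpha)_{11}$ approximates $\varphi(\alpha)$ uniformly, and in particular $(V_1)_{11}$ approximates 1. Padding, (7) and Lemma 1 prove the first assertion.

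For the second assertion, $r'>0$ everywhere. Along the ensembles of Lemma 1, the covariance of $z$ tends to

$$
C=\sum_k r(x_k)\,r'(x_k)^{-2}G_k.
$$

Multiply all masses by a small constant so that $C\preceq I$. This leaves the error ratios unchanged. Add the mass $r'(x_*)^2r(x_*)^{-1}(I-C)$ at a point $x_*$, which makes the limiting covariance equal to $I$. As $x_*\to+\infty$, this mass tends to zero and its level converges, so its effect on (13) vanishes.

Finally, choose $\mathcal X$ large enough and give $x$ a density with unit variance. Since $m=0$, $x$ and $z$ are uncorrelated. A linear map of $z$ arbitrarily close to the identity makes the stimulus covariance exactly $I$. ∎

## 6 Conclusions

The optimality of information maximization for Poisson neurons is one case of an exact comparison between objective functions. In the setting of Section 2 with $D\ge3$, the worst-case ratio of two errors is $1+\kappa$, with $\kappa$ given by (10). One objective dominates an inequivalent one precisely when the true noise covariance is a linear combination of the two covariances they assume, with the first supplying at least half.

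For Poisson neurons with unbounded dynamic range, moving the Rényi order toward 1 never increases the volume of the error ellipsoid. It gives no such guarantee for the reconstruction error until order 1 is reached.

These results concern one relevant dimension, smooth fits of the nonlinearity, and $N\to\infty$ at fixed $D$. They do not cover the regime, simulated in [3], where $D$ is comparable to the number of spikes. Our extremal ensembles are also constructed ones. How closely natural stimuli approach the bounds is an empirical question, which can be addressed by estimating the matrices in (4).
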